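# A short proof of Hölder stability of solution sets under probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion and Römisch proved that the solution set of a convex program with a probabilistic constraint is Hausdorff Hölder continuous with rate $1/(2\kappa)$, at an $r$-concave distribution and with respect to the Kolmogorov distance. They assume a nonempty bounded solution set, a Slater point, local strong convexity of the $r$-th power of the distribution function, and a Hölder rate $1/\kappa$ for the solutions of an auxiliary program with varying right-hand side. We give an elementary, self-contained proof under the same assumptions. It rests on one observation: the midpoint between a solution of one program and a nearest solution of another program with the same convex objective cannot be feasible for both, unless the two solutions coincide. Lagrange multipliers, metric regularity and stability of optimal values are not needed, and the Hölder constant is explicit.

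**Key words.** probabilistic constraints – chance constraints – Hölder stability – strong convexity

*Mathematics Subject Classification:* 90C15, 90C31

## 1. Introduction

This note concerns the chance constrained program

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mathbb P(\xi\le h(x))\ge p\},$$

with data $g:\mathbb R^m\to\mathbb R$, $X\subseteq\mathbb R^m$, $h:\mathbb R^m\to\mathbb R^s$ and $p\in(0,1)$. Inequalities between vectors are componentwise. The law $\mu$ of the random vector $\xi$ belongs to the set $\mathcal P(\mathbb R^s)$ of Borel probability measures on $\mathbb R^s$. As in [5], the standing hypothesis is

**(BCA)** The function $g$ is convex, the components of $h$ are concave, the set $X$ is closed and convex, and $\mu$ is $r$-concave for some $r<0$.

With the convention $0^r=+\infty$, the last requirement says that

$$\mu(\lambda A+(1-\lambda)B)^r\le\lambda\mu(A)^r+(1-\lambda)\mu(B)^r\qquad(0<\lambda<1)$$

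whenever $A$, $B$ and $\lambda A+(1-\lambda)B$ are convex Borel sets.

In practice, $\mu$ is replaced by an approximation $\nu\in\mathcal P(\mathbb R^s)$ with distribution function $F_\nu(y)=\nu(y+\mathbb R^s_-)$. We denote the resulting feasible set, optimal value and solution set by

$$M(\nu)=\{x\in X\mid F_\nu(h(x))\ge p\},\qquad \varphi(\nu)=\inf_{M(\nu)}g,\qquad \Psi(\nu)=\operatorname*{argmin}_{M(\nu)}g .$$

No structure is imposed on $\nu$. It may be an empirical measure, for example, and $M(\nu)$ may be nonconvex. The aim is to bound the Hausdorff distance between $\Psi(\mu)$ and $\Psi(\nu)$ by a power of the Kolmogorov distance between $\mu$ and $\nu$. These distances are

$$d_H(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\},\qquad d_K(\mu,\nu)=\sup_{y\in\mathbb R^s}|F_\mu(y)-F_\nu(y)| .$$

Stability of $(P)$ was investigated by Römisch and Schultz [8], and qualitative results under (BCA) are due to Henrion [2]. Hölder estimates appeared in [3, 4]. They concern localized solution sets and require that no solution of $(P)$ minimize $g$ over $X$. Henrion and Römisch removed both restrictions in the main theorem of [5] (Theorem 2 there), and their proof is the only one known to us. It imports from [2] a Lipschitz estimate for $\varphi$ and a two-level decomposition of the program, and then separates three cases. The first is settled by a Lagrange multiplier. The second uses the Robinson–Ursescu theorem and a finite covering. The third uses an auxiliary boundary point and two applications of strong convexity.

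Our purpose is to replace all three cases by one short argument and to prove everything that this argument uses. Take a solution of either program and a *nearest* solution of the other. If the two differ, convexity of $g$ prevents their midpoint from being feasible for both programs. Strong convexity, however, would make it feasible for both if their images under $h$ were further apart than a constant times $\sqrt{d_K(\mu,\nu)}$. The images are therefore close, and the theorem follows.

Midpoint arguments are a classical tool for uniformly convex sets, see Polyak [6]. One occurs in the third case of [5] (Case 2.2 in the proof of Prop. 12). Balashov and Repovš combine midpoints with nearest points to prove continuity of intersections of convex-valued mappings, one of which has uniformly convex values ([1], proofs of Th. 3.1 and Lemma 3.2). What we add is a version for two sets of minimizers (Lemma 3). It asks for no convexity of the feasible sets and no comparison of the optimal values, which is why it covers all cases at once.

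## 2. Hölder Stability

We state the results here and give their complete proofs in the appendix. The hypotheses involve the following objects from [5], where $V$ is an open ball containing $\Psi(\mu)$:

$$\begin{aligned}
Y_V&=[h(X\cap\operatorname{cl}V)+\mathbb R^s_-]\cap\{y\mid F_\mu(y)\ge p/2\},\\
\pi(y)&=\inf\{g(x)\mid x\in X\cap\operatorname{cl}V,\ h(x)\ge y\},\\
\sigma(y)&=\operatorname{argmin}\{g(x)\mid x\in X\cap\operatorname{cl}V,\ h(x)\ge y\},\\
Y(\mu)&=\operatorname{argmin}\{\pi(y)\mid y\in Y_V,\ F_\mu(y)\ge p\}.
\end{aligned}$$

We call the program defining $\pi(y)$ and $\sigma(y)$ the lower level program at $y$. The following is Theorem 2 of [5], with the constant made explicit.

**Theorem 1.** *Suppose that (BCA) and the following conditions hold.*

1. *The set $\Psi(\mu)$ is nonempty and bounded.*
2. *Some $\hat x\in X$ satisfies $F_\mu(h(\hat x))>p$.*
3. *The function $F_\mu^r$ is strongly convex on a convex open set $U\supseteq Y(\mu)$. In particular, for some $\rho>0$,*
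$$F_\mu^r\Big(\frac{y_1+y_2}2\Big)\le\frac{F_\mu^r(y_1)+F_\mu^r(y_2)}2-\rho\|y_1-y_2\|^2\qquad\forall y_1,y_2\in U. \tag{1}$$
4. *There are $\kappa,L_\sigma>0$ with*
$$d_H(\sigma(y_1),\sigma(y_2))\le L_\sigma\|y_1-y_2\|^{1/\kappa}\qquad\forall y_1,y_2\in Y_V. \tag{2}$$

*Then there is $\delta>0$ such that, for every $\nu\in\mathcal P(\mathbb R^s)$ with $d_K(\mu,\nu)<\delta$, the set $\Psi(\nu)$ is nonempty and*

$$d_H(\Psi(\mu),\Psi(\nu))\le L\,[d_K(\mu,\nu)]^{1/(2\kappa)},\qquad L:=L_\sigma\left(\frac{2|r|(p/2)^{r-1}}{\rho}\right)^{1/(2\kappa)}. \tag{3}$$

Each condition has a separate role. The first two ensure that perturbed solutions exist and stay near $\Psi(\mu)$, which determines $\delta$. The third bounds the distance between the images under $h$ of two suitably paired solutions. The fourth carries this bound back to the decision space. Accordingly, $L$ depends only on $p$, $r$ and the constants in (1) and (2). Ways of verifying the conditions are discussed in [5], Sect. 2.

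For a scalar random variable, condition 3 can be dropped and the exponent doubles. This is the Hölder estimate of Proposition 4 in [5], and it follows from the same argument.

**Proposition 2.** *Let $s=1$, and suppose that (BCA) and conditions 1, 2 and 4 of Theorem 1 hold. Then there are $L',\delta>0$ such that $\Psi(\nu)\neq\emptyset$ and*

$$d_H(\Psi(\mu),\Psi(\nu))\le L'\,[d_K(\mu,\nu)]^{1/\kappa}\qquad\forall\nu\in\mathcal P(\mathbb R),\ d_K(\mu,\nu)<\delta .$$

## 3. Illustration of the Stability Result

The following variant of Example 16 in [5] is not used in the proofs. Let $\mu$ be uniform on $[0,1]^2$. This measure is log-concave [7], so we may take $r=-1$. With $x=(u,v)$ and $t\in[0.9,1.1]$, consider

$$\min\{(u+v-t)^2\mid F_\mu(u,v)\ge 1/4\}.$$

For $t\le1$ the only solution is $(1/2,1/2)$. For $t>1$ the solutions form the segment $\{u+v=t,\ uv\ge1/4\}$. The ranges $t<1$, $t>1$ and $t=1$ realize the three cases of the proof in [5]. The range $t>1$ also shows why solutions must be paired with care: even for $\nu=\mu$, two arbitrary solutions can be far apart.

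Conditions 1 and 2 clearly hold. Let $V$ be the Euclidean ball of radius $2$ about the origin. For $(u,v)\in Y_V$, the set $\sigma(u,v)$ is the possibly degenerate segment joining $(\max\{u,t-v\},v)$ and $(u,\max\{v,t-u\})$. Hence (2) holds with $\kappa=1$ and $L_\sigma=\sqrt2$. The square $U=(0,1)^2$ contains $Y(\mu)$, and there the Hessian of $F_\mu^r(u,v)=1/(uv)$ dominates the identity. Hence (1) holds with $\rho=1/8$. Theorem 1 thus gives the rate $1/2$ with the same constant $L$ for all $t$, although $\delta$ may depend on $t$.

The rate is attained at $t=1$. For $0<\varepsilon<1/4$, let $\nu$ be the sum of $(1-\varepsilon)\mu$ and an atom of mass $\varepsilon$ at the origin. Then $d_K(\mu,\nu)=\varepsilon$ and

$$\Psi(\nu)=\Big\{\big(\tfrac12+w,\tfrac12-w\big)\ \Big|\ w^2\le\frac{3\varepsilon}{4(1-\varepsilon)}\Big\},\qquad d_H(\Psi(\mu),\Psi(\nu))=\sqrt{\frac{3\varepsilon}{2(1-\varepsilon)}} .$$

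## 4. Appendix

We assume (BCA) and write $F:=F_\mu$. Being finite and convex or concave, $g$ and the components of $h$ are continuous. Distribution functions are nondecreasing and upper semicontinuous, so every $M(\nu)$ is closed. Applying $r$-concavity to the orthants $y+\mathbb R^s_-$ shows that $F^r$ is convex. As $F^r$ is also nonincreasing and $h$ has concave components, $F^r\circ h$ is convex. Finally, if $x\in X$ and $d_K(\mu,\nu)\le\varepsilon$, then

$$F(h(x))\ge p+\varepsilon\ \Longrightarrow\ x\in M(\nu)\ \Longrightarrow\ F(h(x))\ge p-\varepsilon. \tag{4}$$

The first lemma is the key observation.

**Lemma 3.** *Let $M_1,M_2\subseteq\mathbb R^m$ be arbitrary sets. Let $x_1\in\operatorname{argmin}_{M_1}g$, and let $x_2$ be a point of $\operatorname{argmin}_{M_2}g$ nearest to $x_1$. If $x_1\ne x_2$, then $\bar x:=(x_1+x_2)/2\notin M_1\cap M_2$.*

*Proof.* Suppose that $\bar x\in M_1\cap M_2$. Then $g(x_1)\le g(\bar x)$, so convexity gives

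$$2g(\bar x)\le g(x_1)+g(x_2)\le g(\bar x)+g(x_2).$$

Hence $g(\bar x)\le g(x_2)$, and $\bar x$ minimizes $g$ over $M_2$. But $\bar x$ is closer to $x_1$ than $x_2$ is, a contradiction. □

The next lemma keeps perturbed solutions near $\Psi(\mu)$. The statement is part of [2], Th. 1. We prove it by the standard argument with convex level sets.

**Lemma 4.** *Assume conditions 1 and 2 of Theorem 1, and let $W\supseteq\Psi(\mu)$ be open and bounded. Then there is $\delta\in(0,p/2]$ such that $\Psi(\nu)$ is a nonempty compact subset of $W$ whenever $d_K(\mu,\nu)<\delta$.*

*Proof.* For $\eta\in(0,p/2]$, the sets

$$C_\eta:=\{x\in X\mid g(x)\le\varphi(\mu)+\eta,\ F(h(x))\ge p-\eta\}$$

are closed and convex, and they decrease to $\Psi(\mu)$ as $\eta\downarrow0$. The boundary of $W$ is compact and disjoint from $\Psi(\mu)$, so it is disjoint from some $C_\eta$. This $C_\eta$ is connected and meets $W$. Therefore $C_\eta\subseteq W$.

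Pick $x^*\in\Psi(\mu)$ and put $\tilde x:=(1-\tau)x^*+\tau\hat x\in X$, with $\tau\in(0,1)$ so small that $g(\tilde x)\le\varphi(\mu)+\eta$. Convexity of $F^r\circ h$ gives $F(h(\tilde x))>p$. Let $\delta:=\min\{\eta,\,F(h(\tilde x))-p\}$.

If $d_K(\mu,\nu)<\delta$, then by (4) the closed set $\{x\in M(\nu)\mid g(x)\le\varphi(\mu)+\eta\}$ contains $\tilde x$ and is contained in $C_\eta$. It is thus a nonempty compact subset of $W$. The minimizers of $g$ over it are exactly the points of $\Psi(\nu)$, and the claim follows. □

Of the two-level decomposition in [2, 5], we need only the following consequence of monotonicity.

**Lemma 5.** *If $\nu\in\mathcal P(\mathbb R^s)$ and $x\in\Psi(\nu)\cap V$, then $x\in\sigma(h(x))\subseteq\Psi(\nu)$. Moreover, $h(\Psi(\mu))\subseteq Y(\mu)$.*

*Proof.* Whenever $F_\nu(y)\ge p$, all feasible points of the lower level program at $y$ belong to $M(\nu)$, because $F_\nu$ is nondecreasing. In particular, $\pi(y)\ge\varphi(\nu)$. For $y=h(x)$, the point $x$ is one of these feasible points and has value $\varphi(\nu)$. Hence $\pi(h(x))=\varphi(\nu)$ and $x\in\sigma(h(x))\subseteq\Psi(\nu)$.

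Now take $\nu=\mu$ and $x\in\Psi(\mu)\subseteq V$. Then $h(x)\in Y_V$, $F(h(x))\ge p$, and $\pi(h(x))=\varphi(\mu)\le\pi(y)$ for every $y$ with $F(y)\ge p$. This means that $h(x)\in Y(\mu)$. □

*Proof of Theorem 1.* The set $W:=V\cap h^{-1}(U)$ is open and bounded, and it contains $\Psi(\mu)$ by Lemma 5. Take $\delta$ from Lemma 4 and let $\varepsilon:=d_K(\mu,\nu)<\delta$. Let $(\nu_1,\nu_2)$ be either $(\mu,\nu)$ or $(\nu,\mu)$. Both sets $\Psi(\nu_i)$ are nonempty compact subsets of $W$.

Fix any $x_1\in\Psi(\nu_1)$, choose a point $x_2\in\Psi(\nu_2)$ nearest to it, and put $y_i:=h(x_i)\in U$. By (4),

$$F(y_i)\ge p-\varepsilon\ge p/2\qquad(i=1,2), \tag{5}$$

so $y_1,y_2\in Y_V$. By Lemma 5, $x_1\in\sigma(y_1)$ and $\sigma(y_2)\subseteq\Psi(\nu_2)$. Thus (2) gives

$$d(x_1,\Psi(\nu_2))\le d(x_1,\sigma(y_2))\le L_\sigma\|y_1-y_2\|^{1/\kappa}. \tag{6}$$

It remains to bound $\|y_1-y_2\|$, and we may assume that $x_1\ne x_2$. By Lemma 3, the midpoint $\bar x:=(x_1+x_2)/2\in X$ lies outside at least one of the sets $M(\nu_i)$. Concavity of the components of $h$ and (4) then yield

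$$F\Big(\frac{y_1+y_2}2\Big)\le F(h(\bar x))<p+\varepsilon. \tag{7}$$

Since $r<0$, inserting (5) and (7) into (1) and applying the mean value theorem gives

$$\rho\|y_1-y_2\|^2\le(p-\varepsilon)^r-(p+\varepsilon)^r\le2|r|(p/2)^{r-1}\varepsilon .$$

Together with (6), this shows that $d(x_1,\Psi(\nu_2))\le L\varepsilon^{1/(2\kappa)}$. As $x_1\in\Psi(\nu_1)$ and the order of the two measures were arbitrary, (3) follows. □

*Proof of Proposition 2.* Repeat the preceding proof with $W:=V$. The derivation of (5)–(7) does not use $U$. For $t\in(0,1)$, let $q(t):=\min\{y\mid F(y)\ge t\}$, and decrease $\delta$ so that $p+\delta<1$. If $x_1\neq x_2$, then (5) and (7) say that $\min\{y_1,y_2\}\ge q(p-\varepsilon)$ and $(y_1+y_2)/2<q(p+\varepsilon)$. So, whether or not $x_1=x_2$,

$$|y_1-y_2|\le2\,[\,q(p+\varepsilon)-q(p-\varepsilon)\,].$$

The finite function $u\mapsto q(u^{1/r})$ on $(1,\infty)$ has the convex epigraph $\{(u,y)\mid u>1,\ F^r(y)\le u\}$. It is therefore locally Lipschitz, and so $q$ is Lipschitz near $p$. After a further decrease of $\delta$, we obtain $|y_1-y_2|\le C\varepsilon$ with $C>0$ independent of $\nu$ and $x_1$. Now (6) gives the assertion with $L':=L_\sigma C^{1/\kappa}$. □
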